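# How far the strong Legendre–Clebsch condition can be relaxed under several state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second-order sufficient conditions for state constraints of arbitrary order require a positive definite Hessian of the Hamiltonian with respect to the control. We determine what remains when positivity is required only on the kernel of the active constraints. We consider continuous Pontryagin extremals with finitely many simple junctions, linearly independent active constraints, strict complementarity with positive densities, reducible touch points, and a second variation that is coercive on the critical cone. Such an extremal need not be a weak local solution, even for one first order constraint. For given orders $q_1,\dots,q_r$, we find exactly the Hölder exponents for which all these extremals are locally optimal. For one constraint of order $q$ the critical exponent is $\max(q/3,q-2)$. If, in addition, the Hamiltonian is convex in the control near the extremal and has a unique minimizer, the extremal is a bounded strong solution when $\sum_i(q_i-1)\le1$. For all other orders it can fail to be a weak local solution.

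**Keywords:** optimal control, state constraints, second order optimality conditions, Legendre–Clebsch condition, interpolation inequalities.

## 1. Introduction

Two Legendre–Clebsch conditions appear in the analysis of state constrained problems by Bonnans and Hermant (2009b). The *kernel condition* asks that $H_{uu}$ be positive definite on the control directions tangent to the active constraints. It gives smoothness on each arc and makes the shooting equations meaningful. The *full condition* asks that $H_{uu}$ be positive definite on the whole control space. It is used to prove local optimality. This paper measures the gap between the two.

One might expect no gap. For mixed constraints with strict complementarity, positivity on the kernel is the appropriate condition (Maurer and Pickenhain, 1995). Moreover, Theorem 3(ii) of Bonnans and Hermant (2009b) is stated without the full condition, which is presented there as a consequence of coercivity on the critical cone. Our examples show that this implication fails, and that the theorem is false unless a hypothesis such as the full condition is added. Their theorem on the shooting algorithm assumes the full condition explicitly and is not affected.

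To our knowledge, the sufficient conditions available for constraints of arbitrary order all contain the full condition. See Bonnans and Hermant (2009a), Bonnans, de la Vega and Dupuis (2013), and, for bounded strong solutions, Bonnans, Dupuis and Pfeiffer (2014). The closest result with a singular $H_{uu}$ is that of Aronna, Bonnans and Goh (2016), for control-affine problems with one control and one first order constraint. Their setting differs from ours, in which $H_{uu}$ is positive definite on interior arcs and may change rank arbitrarily on boundary arcs.

We work with *regular* extremals, defined in Section 2 by the kernel condition and the hypotheses listed in the abstract. The following count explains the results. On a boundary arc of order $q$, a feasible oscillation of the control with amplitude $\varepsilon$ and frequency $\omega$ costs about $\varepsilon\omega^{-q}$, through the multiplier. In a direction where $H_{uu}$ vanishes, it can gain

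- $\varepsilon^2\omega^{-2}$, from a term of the type studied by Kelley (1964);
- $\varepsilon^2\omega^{-1}$, from a term of the type studied by Goh (1966), which needs two constraints;
- $\varepsilon^4$, because the mean of the squared oscillation acts as an additional control.

The gains balance the cost at $\varepsilon=\omega^{-s}$, with $s=q-2$, $q-1$ and $q/3$, respectively. Theorem 1 shows that all three obstructions occur and that there is no other. Convexity in the control removes the third. Theorem 2 then identifies the orders for which, under convexity and uniqueness of the minimizer of the Hamiltonian, the kernel condition is sufficient in the usual topologies.

The proofs use the alternative multipliers of Maurer (1979), a localized Goh transformation, and interpolation inequalities. Interpolation has been used by Beauchard and Marbach (2018) to identify optimal control norms in local controllability.

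Section 2 gives the hypotheses and three identities. Section 3 states the main results and proves their positive parts. Section 4 constructs the counterexamples.

**Notation.** We write $y_t$ for the value of $y$ at time $t$, $[y_t]$ for its jump, and $\|\cdot\|_p$ for the $L^p$ norm. Omitted arguments are those of the reference extremal. We set $W^{0,\infty}:=L^\infty$. For real $s>0$, let $L$ be the largest integer less than $s$. Then $W^{s,\infty}$ is the space of $C^L$ functions whose $L$th derivative is Hölder of exponent $s-L\in(0,1]$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Regular extremals

### 2.1. Statement

Consider the problem

$$
\begin{cases}\text{Min } J(u):=\displaystyle\int_0^T\ell(u_t,y_t)\,dt+\phi(y_T);\\ \dot y_t=f(u_t,y_t),\quad y_0=y^0;\qquad g_i(y_t)\le0,\quad t\in[0,T],\ 1\le i\le r,\end{cases}\tag{1}
$$

with $u\in L^\infty(0,T,\mathbb R^m)$, data of class $C^\infty$, and $f$ Lipschitz. Time may be included among the state variables.

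Set $g_i^{(0)}:=g_i$ and $g_i^{(j+1)}:=g_{i,y}^{(j)}f$. The *order* $q_i$ is the first $j$ for which $g_i^{(j)}$ depends on $u$. With $G_i:=g_i^{(q_i)}$, we have

$$
g_{i,y}^{(j)}f_u=0\quad(j\le q_i-2),\qquad g_{i,y}^{(q_i-1)}f_u=G_{i,u}.\tag{2}
$$

Let $H:=\ell+pf$. A feasible pair $(\bar u,\bar y)$ is a *Pontryagin extremal* if there are measures $d\eta_i\ge0$, supported where $g_i(\bar y_t)=0$, such that $\bar u_t$ minimizes $H(\cdot,\bar y_t,\bar p_t)$ for a.a. $t$, where $\bar p$ is the right continuous solution of

$$
-d\bar p=H_y\,dt+\sum_i g_i'\,d\eta_i,\qquad \bar p_T=\phi'(\bar y_T).
$$

Let $I(t)$ be the set of active constraints. The *junction points* of constraint $i$ are the boundary points of its contact set. The isolated contact points, or *touch points*, form the set $\mathcal T_i$. The rest of the contact set is denoted $B_i$.

**(A1)** The control $\bar u$ is continuous and $I(0)=I(T)=\emptyset$. There are finitely many junction points, each belonging to a single constraint.

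**(A2)** For all $t$, the vectors $G_{i,u}$, $i\in I(t)$, are linearly independent. For some $\alpha>0$ and all $t$,
$$H_{uu}(v,v)\ge\alpha|v|^2\quad\text{whenever } G_{i,u}v=0\text{ for all }i\in I(t).$$

Under (A1)–(A2), Theorem 2(ii) and Proposition 1 of Bonnans and Hermant (2009b) show that $d\eta_i$ has no atom if $q_i=1$, and that $\bar u$ and $\eta$ are of class $C^\infty$ between junction points. This smoothness extends to the closure of each arc: it is proved by the implicit function theorem, and by (A2) the relevant Jacobian remains invertible at the end points. Thus

$$d\eta_i=\lambda_i\,dt+\sum_\tau\nu_{i,\tau}\delta_\tau,$$

where $\lambda_i$ is piecewise smooth and $\tau$ runs over all junction points.

**(A3)** The density $\lambda_i$ has a positive lower bound on each compact subset of $\operatorname{int}B_i$, and $\nu_{i,\tau}>0$ for $\tau\in\mathcal T_i$.

In particular, only constraints of order at least two have touch points. The *critical cone* is then the space of $(v,z)\in L^2\times H^1$ such that

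$$
\dot z=f_yz+f_uv,\quad z_0=0;\qquad g_i'z_t=0\ \text{ if } i\in I(t).\tag{3}
$$

Define

$$
Q(v,z):=\int_0^T H_{(u,y)^2}(v,z)^2dt+\phi''(z_T,z_T)+\sum_i\int_0^Tg_i''(z,z)\,d\eta_i .
$$

**(A4)** Touch points are reducible: $g_i^{(2)}(\bar u_\tau,\bar y_\tau)<0$ for $\tau\in\mathcal T_i$. For some $\beta>0$ and all critical $(v,z)$,

$$
\mathcal J(v,z):=Q(v,z)+\sum_i\sum_{\tau\in\mathcal T_i}\nu_{i,\tau}\frac{(g_{i,y}^{(1)}z_\tau)^2}{|g_i^{(2)}(\bar u_\tau,\bar y_\tau)|}\ \ge\ \beta\|v\|_2^2.
$$

**DEFINITION 1.** A Pontryagin extremal is *regular* if (A1)–(A4) hold. It is *convex* if $H_{uu}(u,y,p)$ is positive semidefinite at all points within some fixed distance of the curve $(\bar u_t,\bar y_t,\bar p_t)$.

For instance, all extremals are convex if $f$ is affine in $u$ and $\ell$ is convex in $u$.

### 2.2. The alternative Hamiltonian

Fix a regular extremal. Let $\rho_{i,t}:=d\eta_i((t,T])$, $\pi:=\bar p-\sum_i\rho_ig_i'$, and

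$$
\mathcal H(t,u,y):=\ell(u,y)+\pi_tf(u,y)+\sum_i\rho_{i,t}\,g_i^{(1)}(u,y).
$$

Direct computation gives $\mathcal H(t,u,\bar y_t)=H(u,\bar y_t,\bar p_t)$, $-\dot\pi=\mathcal H_y$ and $\pi_T=\phi'$.

A function $\rho_i$ can jump only if $q_i\ge2$, and then $g_i^{(1)}$ does not depend on $u$. Hence $H_{uu}=\mathcal H_{uu}$ and $\mathcal H_{uy}$ are Lipschitz and piecewise smooth in time, as are $f_u$ and $G_{i,u}$. For the same reason the *excess*

$$E_t(v):=\mathcal H(t,\bar u_t+v,\bar y_t)-\mathcal H(t,\bar u_t,\bar y_t)$$

is continuous in $(t,v)$, and therefore nonnegative everywhere.

For a feasible pair $(u,y)$ we write $v:=u-\bar u$, $z:=y-\bar y$, $E:=E_t(v_t)$, and

$$
P:=\sum_i\int_0^T|g_i(y)|\,d\eta_i,\qquad \sigma^2:=\|z\|_2^2+\int_0^TE\,dt+P.
$$

**LEMMA 1.** *For every feasible pair,*

$$
J(u)-J(\bar u)=P+\int_0^T\!\big(\mathcal H(t,u,y)-\mathcal H(t,\bar u,\bar y)-\mathcal H_yz\big)dt+\phi(y_T)-\phi(\bar y_T)-\phi'z_T.\tag{4}
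$$

*For every solution $(v,z)$ of the linearized state equation with $z_0=0$,*

$$
Q(v,z)=\int_0^T\mathcal H_{(u,y)^2}(v,z)^2dt+\phi''(z_T,z_T).\tag{5}
$$

*At every junction point $\tau$,*

$$
[\dot{\bar u}_\tau]^\top H_{uu}+\sum_{q_i=2}\nu_{i,\tau}G_{i,u}-\sum_{q_i=1}[\lambda_{i,\tau}]G_{i,u}=0.\tag{6}
$$

*Proof.* If $x$ is absolutely continuous and $x_0=0$, then $\int x\,d\eta_i=\int\rho_i\dot x\,dt$. Taking $x=g_i(y)-g_i(\bar y)$ gives

$$J(u)-J(\bar u)-P=\int_0^T\big(\mathcal H(t,u,y)-\mathcal H(t,\bar u,\bar y)-\pi\dot z\big)dt+\phi(y_T)-\phi(\bar y_T).$$

Integrating $\pi\dot z$ by parts yields (4). Next,

$$\mathcal H_{(u,y)^2}(v,z)^2-H_{(u,y)^2}(v,z)^2=\sum_i\rho_i\frac{d}{dt}\,g_i''(z,z),$$

so that $x=g_i''(z,z)$ gives (5). Finally, differentiating $\mathcal H_u=0$ on each arc gives

$$\dot{\bar u}^\top H_{uu}+\mathcal H_{uy}(\cdot,f)+\dot\pi f_u-\sum_{q_i=1}\lambda_iG_{i,u}=0.$$

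Take the jump at $\tau$, and use $[\dot\pi_\tau]=\sum_i\nu_{i,\tau}g_{i,y}^{(1)}$ and (2). ∎

## 3. Second-order sufficient conditions

### 3.1. Main results

For $s=(s_1,\dots,s_r)\in[0,\infty)^r$, set

$$
N_s(u):=\|u-\bar u\|_\infty+\sum_i\|G_i(u,y)\|_{W^{s_i,\infty}(B_i)}.
$$

Note that $G_i(\bar u,\bar y)=0$ on $B_i$. Smoothness is measured only on boundary arcs, and only for the components of the control that are normal to the constraints.

**DEFINITION 2.** The control $\bar u$ is an *$s$-local solution* if $J(u)\ge J(\bar u)$ for all feasible $u$ with $N_s(u)$ small enough. It is a *bounded strong solution* if, for each $M>0$, this inequality holds for all feasible $u$ with $\|u-\bar u\|_\infty\le M$ and $\|y-\bar y\|_\infty$ small enough.

The case $s=0$ is the usual weak local solution. Consider the conditions

$$
\begin{aligned}
&\text{(K)}\qquad s_i\ge q_i-2&&\text{for all } i;\\
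&\text{(G)}\qquad \max(s_i,s_j)\ge q_i-1&&\text{for all } i\ne j\text{ with }q_i=q_j;\\
&\text{(D)}\qquad s_i\ge q_i/3&&\text{for all } i.
\end{aligned}
$$

**THEOREM 1.** *Fix the orders $q_1,\dots,q_r$ and $s\in[0,\infty)^r$, and consider all problems (1) with these orders.*

(i) *Every regular extremal is an $s$-local solution iff* (K), (G) *and* (D) *hold.*

(ii) *Every convex regular extremal is an $s$-local solution iff* (K) *and* (G) *hold.*

Let $\Sigma$ be the compact set of times at which $H_{uu}$ is singular. The full Legendre–Clebsch condition means that $\Sigma=\emptyset$.

**THEOREM 2.** (i) *Let $(\bar u,\bar y)$ be a convex regular extremal such that, for all $t$, $\bar u_t$ is the only minimizer of $H(\cdot,\bar y_t,\bar p_t)$. If*

$$
\sum_{i\in I(t)}(q_i-1)\le1\quad\text{for all }t\in\Sigma,\tag{7}
$$

*then $\bar u$ is a bounded strong solution.*

(ii) *If $\sum_{i=1}^r(q_i-1)\ge2$, there is a problem with these orders, affine dynamics and constraints, and a running cost strictly convex in $u$, having a regular extremal that is not a weak local solution.*

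In all the positive cases we prove that the solution is strict and that, in the corresponding neighborhood,

$$
J(u)-J(\bar u)\ge c\,\sigma^2.\tag{8}
$$

**Remark 1.** Suppose that $r=1$, or that all $s_i\le1$. Then $\bar u\in W^{s_i,\infty}(B_i)$. By the state equation and the continuity of smooth superposition in these spaces, $u-\bar u\to0$ in $W^{\max_i s_i,\infty}(0,T)$ implies $N_s(u)\to0$. The counterexamples below also converge in these ordinary norms. So, for one constraint, all regular extremals are locally optimal for the norm $\|u-\bar u\|_{W^{s,\infty}}$ iff $s\ge\max(q/3,q-2)$. For any number of first order constraints the critical Hölder exponent is $1/3$.

### 3.2. Preliminary lemmas

The first lemma is a form of the Gagliardo–Nirenberg inequalities (Nirenberg, 1959). We include a proof because the end point exponents matter.

**LEMMA 2.** *Let $S$ be a compact interval, $d>0$ real, and $l$ an integer with $0\le l<d$. Set $p:=d/(d-l)$ and $\gamma:=(l+1)/(d+1)$. Then, on $S$,*

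$$
\|x^{(l)}\|_p^p\le C\|x\|_1\|x\|_{W^{d,\infty}}^{p-1},\qquad \|x^{(l)}\|_\infty\le C\|x\|_1^{1-\gamma}\|x\|_{W^{d,\infty}}^{\gamma}.
$$

*Proof.* Assume $\|x\|_{W^{d,\infty}}=1$. Let $L$ be the largest integer less than $d$, and set $h(t):=\max_{j\le L}|x^{(j)}_t|^{1/(d-j)}\le1$.

Let $0<\delta\le\min(1,|S|/2)$ and $h(t)>0$. Take an interval $V\subset S$ of length $\delta h(t)$ with end point $t$. By equivalence of norms on polynomials of degree at most $L$, the Taylor polynomial of $x$ at $t$ has mean absolute value at least $c\delta^Lh(t)^d$ on $V$. The remainder is at most $\delta^dh(t)^d$. Fixing $\delta$ small, we get

$$h(t)^{d+1}\le C\int_V|x|.\tag{9}$$

Since $|x^{(l)}|\le h^{d-l}$, the second inequality follows.

Taylor's formula also gives $h(t')\le Ch(t)$ when $|t'-t|\le5h(t)$. By Vitali's lemma, among the intervals with center $t$ and radius $\delta h(t)$ there is a disjoint family whose fivefold dilations cover $\{h>0\}$. Summing (9) over this family gives $\int_Sh^d\le C\|x\|_1$. Since $|x^{(l)}|^p\le h^d$, the first inequality follows. ∎

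For $v\in\mathbb R^m$, set

$$D(u,y,p):=H(u+v,y,p)-H(u,y,p)-H_u(u,y,p)v,\qquad R:=\nabla D(\bar u_t,\bar y_t,\bar p_t).$$

The three blocks of $R$ are the remainders of the first order expansions, with respect to the control, of $H_u$, $H_y$ and $f$.

**LEMMA 3.** *For $v$ in a bounded set, uniformly in $t$,*

$$|R|\le C|v|^2,\qquad |H_{uu}v|\le C\sqrt{E_t(v)}+|R|.\tag{10}$$

*If the extremal is convex, then for small $v$*

$$|R|\le C|v|\sqrt{E_t(v)}.\tag{11}$$

*Under the hypotheses of Theorem 2(i), (11) holds on every bounded set.*

*Proof.* We use the inequality of Glaeser (1963). Let $F\ge0$ on the ball with center $\zeta$ and radius $\delta\le1$, and let $|\nabla F|,|\nabla^2F|\le\Lambda$ there. Evaluating $F$ at $\zeta-\delta\nabla F(\zeta)/\Lambda$ gives $|\nabla F(\zeta)|^2\le2\Lambda F(\zeta)/\delta$.

The first bound in (10) is Taylor's formula. For the second, take $F=E_t$ and note that $\nabla E_t(v)-H_{uu}v$ is the first block of $R$.

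In the convex case, for small $v$, we have $D\ge0$ on a ball of fixed radius around $(\bar u_t,\bar y_t,\bar p_t)$, with value $E_t(v)$ at the center. Taking $F=D$ and $\Lambda=C|v|^2$ gives (11). If the minimizer is unique, $E_t(v)$ has a positive lower bound on each set $\{\delta\le|v|\le M\}$, uniformly in $t$. This gives the last assertion. ∎

For a feasible pair, set

$$x_i:=g_i(y),\qquad w_i:=x_i^{(q_i-1)}=g_i^{(q_i-1)}(y),\qquad\text{so that }\dot w_i=G_i(u,y).$$

The next lemma splits the perturbation into a part controlled by the excess and a part made of derivatives of the constraints.

**LEMMA 4.** *There are finite, possibly empty, unions of compact intervals $S_i\subset\operatorname{int}B_i$, and Lipschitz, piecewise smooth functions $e_i:[0,T]\to\mathbb R^m$ supported in $\operatorname{int}S_i$, with the following properties.*

(i) *For all $i,j$, equal or not, $S_i\cap S_j=\emptyset$ unless $i,j\in I(t)$ for some $t\in\Sigma$.*

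(ii) *For feasible controls in a bounded set,*

$$\Big|v-\sum_ie_i\dot w_i\Big|\le C\big(\sqrt E+|R|+|z|\big)\quad\text{a.e.}\tag{12}$$

*Proof.* Let $I^\circ(t):=\{i;\ t\in\operatorname{int}B_i\}$. Since each junction concerns one constraint, $I^\circ(t)$ is the active set of an arc whose closure contains $t$. By (A2) and continuity, $H_{uu}$ is positive definite at time $t$ on the common kernel of the $G_{i,u}$, $i\in I^\circ(t)$. As $H_{uu}$ is positive semidefinite, the matrix $H_{uu}+\sum_{i\in I^\circ(t)}G_{i,u}^\top G_{i,u}$ is positive definite near $t$.

Cover $\Sigma$ by finitely many such neighborhoods, centered on $\Sigma$. We obtain sets $S_i\subset\operatorname{int}B_i$ and smooth $\chi_i\ge0$, supported in $\operatorname{int}S_i$, for which

$$A:=H_{uu}+\sum_i\chi_iG_{i,u}^\top G_{i,u}$$

is positive definite on $[0,T]$. Each $S_i$ can be taken in an arbitrarily small neighborhood of the compact set $\{t\in\Sigma;\ i\in I(t)\}$, which gives (i).

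Put $e_i:=\chi_iA^{-1}G_{i,u}^\top$. Then $v=A^{-1}H_{uu}v+\sum_ie_iG_{i,u}v$. On $B_i$ we have $G_i(\bar u,\bar y)=0$, and hence

$$\dot w_i=g_{i,y}^{(q_i-1)}\big(f(u,\bar y)-f(\bar u,\bar y)\big)+O(|z|)=G_{i,u}v+O(|R|+|z|).$$

Now (12) follows from (10). ∎

### 3.3. Proof of sufficiency

We treat together the "if" parts of Theorem 1 (*case W*) and Theorem 2(i) (*case S*).

First, $\sigma>0$ for $u\ne\bar u$ in the relevant neighborhood. In case S this follows from uniqueness of the minimizer. In case W, $\sigma=0$ gives $z=0$ and $E=0$, so that $|v|\le C|v|^2$ by (10) and (12). For small $v$ this forces $v=0$. It is therefore enough to prove (8).

If (8) fails, there is a sequence of feasible controls, whose index we omit, with $\sigma>0$ and

$$\limsup\ \big(J(u)-J(\bar u)\big)/\sigma^2\le0.\tag{13}$$

In case W, $\varepsilon:=N_s(u)\to0$. In case S, $v$ is bounded and $\|z\|_\infty\to0$.

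**a) Basic estimates.** In both cases $\|z\|_\infty\to0$ and $\sigma\to0$. In case S the latter follows from (13), because (4) gives $J(u)-J(\bar u)=\int E+O(\|z\|_\infty)$, and $P=O(\|z\|_\infty)$.

For each $\delta>0$ there is $C_\delta$ such that, far enough in the sequence,

$$|v|\le\delta+C_\delta E\quad\text{a.e.}\tag{14}$$

This is trivial in case W, and follows from uniqueness of the minimizer in case S. Thus $\|v\|_2\to0$. Moreover, for any sequence of functions $\varphi$,

$$\|\varphi\|_1=O(\sigma^2)\ \text{ and }\ \|\varphi\|_\infty\to0\quad\Longrightarrow\quad\int(|v|+|z|)|\varphi|=o(\sigma^2).\tag{15}$$

This applies to $\varphi=|z|^2$. By (A3), it also applies to $\varphi=x_i$ on any compact $S\subset\operatorname{int}B_i$. Since $|x_i|+|w_i|+|\dot w_i|\le C(|v|+|z|)$ on $B_i$, we obtain

$$\int_S|x_i|=O(\sigma^2),\qquad\int_S|x_i|\,\big(|x_i|+|\dot w_i|\big)=o(\sigma^2).\tag{16}$$

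Also $\|z\|_\infty^3\le3\|\dot z\|_\infty\|z\|_2^2\le C\sigma^2$, so that

$$\|z\|_\infty^2=o(\sigma).\tag{17}$$

In case W we have, in addition, $\|x_i\|_{W^{q_i+s_i,\infty}(S_i)}\le C\varepsilon$. Lemma 2 will be applied to $x_i$, on each component of $S_i$, with this bound and (16).

**b) The remainder.** We claim that

$$\|R\|_2=O(\sigma),\qquad\|R\|_1=o(\sigma),\qquad\int|R||z|=o(\sigma^2).\tag{18}$$

For a convex extremal this follows from (11), the Cauchy–Schwarz inequality and (15).

Otherwise we are in case W and (D) holds. Multiply (12) by $|v|$, absorb the term $|v||R|\le C\varepsilon|v|^2$, and use Young's inequality. This gives

$$|R|\le C|v|^2\le C\varepsilon(\sqrt E+|z|)+C\sum_i\mathbf 1_{S_i}\dot w_i^2.$$

Lemma 2 with $l=q_i$ and $d=4q_i/3$ yields $\int_{S_i}\dot w_i^4\le C\varepsilon^3\sigma^2$. Hence $\|R\|_2=o(\sigma)$, which implies (18).

**c) Terms of Kelley type.** We claim that

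$$\int_{S_i}w_i^2=o(\sigma^2).\tag{19}$$

For $q_i=1$ this is contained in (16). Let $q_i\ge2$. In case W, condition (K) allows us to take $l=q_i-1$ and $d=2q_i-2$ in Lemma 2, which gives the bound $C\varepsilon\sigma^2$.

In case S, (7) and Lemma 4(i) give $q_i=2$ if $S_i\neq\emptyset$. Take a smooth $\chi\ge0$, equal to one on $S_i$ and supported in $\operatorname{int}B_i$. By (16),

$$\int\chi\dot x_i^2=-\int\chi x_i\ddot x_i+\tfrac12\int\ddot\chi x_i^2=o(\sigma^2).$$

**d) Terms of Goh type.** Let $a$ be a fixed Lipschitz, piecewise smooth function supported in the interior of $S_i\cap S_j$. We claim that

$$\int a\,\dot w_iw_j=o(\sigma^2).\tag{20}$$

By (19), $\int a(\dot w_iw_j+w_i\dot w_j)=-\int\dot aw_iw_j=o(\sigma^2)$. This settles the case $i=j$, and allows us to exchange $i$ and $j$ otherwise.

In case S, by (7) we may assume $q_i=1$. The integral then equals $-\int x_i(\dot aw_j+a\dot w_j)$, and (15) applies.

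In case W, we may assume $q_i\le q_j$ and $s_j\ge q_i-1$. This follows from (K) if the orders differ, and from (G) if they are equal. Thus $\|w_j\|_{W^{q_i,\infty}(S_j)}\le C\varepsilon$. Since $\dot w_i=x_i^{(q_i)}$, we can integrate by parts $q_i$ times on each interval where $a$ is smooth. The resulting integrals of $x_i(aw_j)^{(q_i)}$ are $O(\varepsilon\sigma^2)$.

There remain terms at the finitely many points $\tau$ where a derivative of $a$ jumps. The function $a$ and the derivatives of $w_j$ up to order $q_i-1$ are continuous. So these terms are constant multiples of

$$x_{i,\tau}^{(q_i-1-l)}\,x_{j,\tau}^{(q_j-1+k)},\qquad 0\le k<l\le q_i-1.$$

Apply the second inequality of Lemma 2 with $d=2q_i-2$ and $d=2q_j-2$, as (K) permits. Each product is at most $C\varepsilon^\gamma(\sigma^2)^{2-\gamma}$, where

$$\gamma=\frac{q_i-l}{2q_i-1}+\frac{q_j+k}{2q_j-1}=1-\frac{l-\frac12}{2q_i-1}+\frac{k+\frac12}{2q_j-1}\in(0,1].$$

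This proves (20).

**e) The limit direction.** Set

$$W:=\sum_ie_iw_i,\qquad\tilde v:=v-\dot W,\qquad\xi:=z-f_uW.$$

The function $W$ vanishes at $0$ and $T$. By (12), (18) and (19), $\|W\|_2=o(\sigma)$ and $\|\tilde v\|_2=O(\sigma)$. The state equation gives

$$\dot\xi=f_y\xi+f_u\tilde v+O\big(|W|+|R|+(|v|+|z|)|z|\big),\qquad\xi_0=0.$$

The last term is $O(\sigma)$ in $L^2$ and $o(\sigma)$ in $L^1$. Along a subsequence, therefore, $\tilde v/\sigma\rightharpoonup\hat v$ in $L^2$, and $\xi/\sigma\to\hat z$ uniformly and weakly in $H^1$. The pair $(\hat v,\hat z)$ solves the linearized state equation. Moreover $z/\sigma\to\hat z$ in $L^2$ and $z_T/\sigma\to\hat z_T$.

On $B_i$ we have $x_i/\sigma\to g_i'\hat z$ in $L^2$, so $g_i'\hat z=0$ there by (16). At $\tau\in\mathcal T_i$ we have $|x_{i,\tau}|\le\sigma^2/\nu_{i,\tau}$, while $x_{i,\tau}=g_i'\xi_\tau+o(\sigma)$ by (2) and (17). So $g_i'\hat z_\tau=0$, and $(\hat v,\hat z)$ is critical.

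**f) Expansion of the cost.** The integrand in (4) equals

$$E+\mathcal H_{uy}(v,z)+\tfrac12\mathcal H_{yy}(z,z)+O\big(|R||z|+(|v|+|z|)|z|^2\big).$$

The error has integral $o(\sigma^2)$ by (15) and (18). Write

$$\mathcal H_{uy}(v,z)=\mathcal H_{uy}(\tilde v,z)+\mathcal H_{uy}(\dot W,\xi)+\mathcal H_{uy}(\dot W,f_uW).$$

The integral of the first term, divided by $\sigma^2$, tends to $\int\mathcal H_{uy}(\hat v,\hat z)$. After integration by parts, that of the second is $O(\|W\|_2\|\xi\|_{H^1})=o(\sigma^2)$. That of the third is $o(\sigma^2)$ by (19) and (20), with $a=\mathcal H_{uy}(e_i,f_ue_j)$. In view of (5),

$$
\frac{J(u)-J(\bar u)}{\sigma^2}=\frac{\int E+P}{\sigma^2}+\tfrac12Q(\hat v,\hat z)-\tfrac12\int H_{uu}(\hat v,\hat v)+o(1).\tag{21}
$$

**g) Lower bound for the excess.** For a fixed smooth $\varphi:[0,T]\to\mathbb R^m$,

$$0\le E_t(v-\sigma\varphi)=E-\sigma H_{uu}(v,\varphi)+\tfrac12\sigma^2H_{uu}(\varphi,\varphi)+O\big(\sigma|R|+\sigma^2|v|+\sigma^3\big).$$

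Integration by parts gives $\int H_{uu}(\dot W,\varphi)=o(\sigma)$. Hence

$$\liminf\sigma^{-2}\int E\ge\int H_{uu}(\hat v,\varphi)-\tfrac12\int H_{uu}(\varphi,\varphi).$$

Letting $\varphi\to\hat v$ in $L^2$, we get

$$\liminf\sigma^{-2}\int E\ge\tfrac12\int H_{uu}(\hat v,\hat v).\tag{22}$$

**h) Touch points.** Let $\tau\in\mathcal T_j$. The difficulty is that $W_\tau$ need not be $o(\sigma)$.

Fix $h\in\mathbb R$. By (14), the integral of $|v|$ over $\{|t-\tau|\le|h|\sigma\}$ is $o(\sigma)$. So, for any $i\in I(\tau)$ with $q_i\ge2$, expanding the inequality $x_{i,\tau+h\sigma}\le0$ gives

$$|x_{i,\tau}|\ge h\sigma\,\dot x_{i,\tau}+\tfrac12h^2\sigma^2g_i^{(2)}(\bar u_\tau,\bar y_\tau)+o(\sigma^2).\tag{23}$$

We claim that

$$\dot x_{j,\tau}/\sigma\to g_{j,y}^{(1)}\hat z_\tau.\tag{24}$$

By (17), $\dot x_{j,\tau}=g_{j,y}^{(1)}(\xi_\tau+f_uW_\tau)+o(\sigma)$. If $q_j\ge3$, the claim follows from (2). If $q_j=2$, we must show that $G_{j,u}W_\tau=o(\sigma)$. Apply (6) to $W_\tau$. Since $\nu_{j,\tau}>0$, it suffices to show that all the other terms are $o(\sigma)$.

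The function $Y:=H_{uu}W$ is $o(\sigma)$ in $L^2$. Its derivative is $O(\sigma)$ in $L^2$, by (10), (18) and $\dot W=v-\tilde v$. Hence $\|Y\|_\infty^2\le2\|Y\|_2\|\dot Y\|_2=o(\sigma^2)$, which handles the first term of (6).

Next let $i\ne j$ have a nonzero coefficient in (6). By (A1), $\tau\in\operatorname{int}B_i$. Since $g_i'\hat z=0$ near $\tau$, we have $g_{i,y}^{(q_i-1)}\hat z_\tau=0$. Therefore

$$w_{i,\tau}=g_{i,y}^{(q_i-1)}\xi_\tau+G_{i,u}W_\tau+o(\sigma)=G_{i,u}W_\tau+o(\sigma).$$

If $q_i=1$, then on a small interval $S$ around $\tau$ we have $w_{i,\tau}^2\le C\int_S|x_i|(|x_i|+|\dot x_i|)=o(\sigma^2)$ by (16). If $q_i=2$, then $\nu_{i,\tau}>0$ and $g_i^{(2)}(\bar u_\tau,\bar y_\tau)=0$. So (23) gives $h\,w_{i,\tau}/\sigma\le1/\nu_{i,\tau}+o(1)$ for every real $h$, and again $w_{i,\tau}=o(\sigma)$. This proves (24).

Insert (24) in (23), maximize over $h$, and sum over the touch points. We obtain

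$$\liminf P/\sigma^2\ge\tfrac12\big(\mathcal J(\hat v,\hat z)-Q(\hat v,\hat z)\big).\tag{25}$$

**i) Conclusion.** Relations (13), (21), (22) and (25) give $\mathcal J(\hat v,\hat z)\le0$. By (A4), $(\hat v,\hat z)=0$, and so $\|z\|_2=o(\sigma)$. Then (13) and (21) give $\int E+P=o(\sigma^2)$. This contradicts the definition of $\sigma$. ∎

## 4. Counterexamples

### 4.1. A family of regular extremals

Fix the orders $q_1,\dots,q_r$, and let $T=5$. Choose distinct times $t_i^-\in(0,1)$ and $t_i^+\in(4,5)$. Let $d_i(t)<1$ be the distance from $t$ to $B_i:=[t_i^-,t_i^+]$, and define

$$
\bar x_i:=\frac{d_i^{2q_i}}{(2q_i)!}\quad(q_i\text{ odd}),\qquad
\bar x_i:=\frac{d_i^{2q_i-1}}{(2q_i-1)!}-\frac{d_i^{2q_i}}{(2q_i)!}\quad(q_i\text{ even}).
$$

Then $\bar x_i$ is positive outside $B_i$, and $\bar u_i:=\bar x_i^{(q_i)}$ is continuous. The distribution

$$d\eta_i:=1+(-1)^{q_i}\bar x_i^{(2q_i)}$$

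is the Lebesgue measure on $B_i$, plus unit atoms at $t_i^\pm$ when $q_i$ is even.

The controls are $u_0,\dots,u_r$. The dynamics and constraints are

$$\dot x_0=u_0,\qquad x_i^{(q_i)}=u_i,\qquad -x_i\le0\quad(1\le i\le r).$$

In this section, therefore, $x_i=-g_i(y)$. The initial data are those of $\bar x_i$, with $\bar x_0:=0$ and $\bar u_0:=0$.

Let $\theta:[0,5]\to[0,1]$ be smooth, supported in $(1,4)$ and equal to one on $[2,3]$. For a constant $b>0$, to be fixed later, take

$$
\ell=\tfrac12u_0^2+\sum_{i=1}^r\Big(\tfrac12(1-\theta)u_i^2+b\theta u_i^4+x_i\Big)+\theta\Psi,\qquad
\phi=-\sum_{i=1}^r\sum_{l=0}^{q_i-1}(-1)^l\,\bar x_{i,T}^{(q_i+l)}\,x_{i,T}^{(q_i-1-l)}.
$$

The coupling $\Psi$ and an exponent $\kappa$ are chosen from the following table, where $q:=q_i$.

| Case | Restriction | $\Psi$ | $\kappa$ |
|---|---|---|---|
| K | $q\ge3$ | $-\big(x_i^{(q-1)}\big)^2$ | $q-2$ |
| G | $j\ne i$, $q_j=q\ge2$ | $u_i\,x_j^{(q-1)}$ | $q-1$ |
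| D | none | $-x_0u_i^2$ | $q/3$ |

**LEMMA 5.** *In each case $\bar u$ is a regular extremal, and the Hamiltonian along it is strictly convex in $u$. In cases K and G, $\ell$ is strictly convex in $u$ everywhere. Moreover,*

$$
J(u)-J(\bar u)=\int_0^5\Big(\tfrac12v_0^2+\sum_{i=1}^r\big(\tfrac12(1-\theta)v_i^2+b\theta v_i^4\big)+\theta\Psi\Big)dt+\sum_{i=1}^r\int_0^5x_i\,d\eta_i.\tag{26}
$$

*Proof.* All $\bar x_i$ and $\bar u_i$ vanish on the support of $\theta$. Expand the cost and integrate $\int\bar u_iv_i$ by parts $q_i$ times. The end point terms cancel with $\phi$, and (26) follows.

By (26), the Lagrangian $J-\sum_i\int x_i\,d\eta_i$ has zero derivative at $\bar u$. Thus $H_u=0$ for the costate associated with $d\eta$. The excess is

$$E_t(v)=\tfrac12v_0^2+\sum_{i=1}^r\big(\tfrac12(1-\theta)v_i^2+b\theta v_i^4\big),$$

which is strictly convex. In cases K and G, $\Psi$ is affine in $u$, which gives the assertion on $\ell$.

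Hypotheses (A1) and (A3) hold by construction. We have $G_i=-u_i$. On the support of $\theta$ all constraints are active and their kernel is the $u_0$ axis. Elsewhere $H_{uu}$ is the identity. This gives (A2).

There are no touch points. For a critical direction and $i\ge1$, the variation of $x_i$ and $v_i$ vanish on $B_i$. So $\mathcal J(v,z)=\|v\|_2^2$, and (A4) holds. ∎

### 4.2. Oscillating perturbations

**PROPOSITION 1.** *In each case, if $b$ is small enough, there are feasible controls $u^\omega$ such that $J(u^\omega)<J(\bar u)$ for large $\omega$, and $u^\omega-\bar u\to0$ in $W^{s,\infty}(0,T)$ for every $s<\kappa$. Among $u_1,\dots,u_r$, only $u_i$, and $u_j$ in case G, are modified.*

*Proof.* Let $\psi\ge0$ be smooth, nonzero and supported in $(2,3)$, and set $\mu:=\frac12\int\psi^2$. For $a\ge1$ put

$$x_i:=\bar x_i+a\,\omega^{-q-\kappa}\psi\,(1+\sin\omega t).$$

In case G put also $x_j:=\bar x_j+a\,\omega^{-q-\kappa}\psi\,(1-\cos\omega t)$. These perturbations are feasible. For fixed $a$, the corresponding controls differ from $\bar u$ by $O(\omega^{s-\kappa})$ in $W^{s,\infty}$.

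The multiplier terms in (26) are at most $Ca\,\omega^{-q-\kappa}$. Since $\kappa\ge q/3$ in all three cases, the quartic terms are at most $Cba^4\omega^{-q-\kappa}$. The terms $(1-\theta)v_i^2$ vanish. It remains to estimate the coupling as $\omega\to\infty$.

In case K, we have $2\kappa+2=q+\kappa$ and

$$\int\theta\Psi=-a^2\omega^{-2\kappa-2}(\mu+o(1)).$$

In case G, the leading terms of $v_i$ and $x_j^{(q-1)}$ on $(2,3)$ are

$$a\omega^{-\kappa}\psi\sin(\omega t+q\pi/2)\quad\text{and}\quad-a\omega^{-\kappa-1}\psi\sin(\omega t+q\pi/2).$$

Hence $\int\theta\Psi=-a^2\omega^{-2\kappa-1}(\mu+o(1))$, and $2\kappa+1=q+\kappa$.

In case D, let $V:=\int\theta v_i^2=a^2\omega^{-2\kappa}(\mu+o(1))$. Take the constant control $u_0:=2V/5$, which tends to zero. Since $x_0\ge2u_0$ on $(2,3)$,

$$\int_0^5\big(\tfrac12u_0^2+\theta\Psi\big)\le\tfrac52u_0^2-2u_0V=-\tfrac25V^2,\tag{27}$$

and $4\kappa=q+\kappa$.

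In all cases, with $c$ and $C$ independent of $a$ and $b$,

$$\limsup_{\omega\to\infty}\ \omega^{q+\kappa}\big(J(u^\omega)-J(\bar u)\big)\le Ca+Cba^4-ca^2.$$

The right-hand side is negative if we choose first $a$ large and then $b$ small. ∎

*End of the proof of Theorems 1 and 2.* If (K), (G) or (D) fails, take the case with the same name and the offending indices. Then $N_s(u^\omega)\to0$, so $\bar u$ is not an $s$-local solution. In cases K and G the extremal is convex. This proves necessity in Theorem 1.

If $\sum_i(q_i-1)\ge2$, then some order is at least three or two orders equal two. Case K or case G applies, which proves Theorem 2(ii). ∎

**Remark 2 (shooting does not detect the failure).** Take case D with all $q_i\le2$. The terms of $\ell$ containing $\theta$ vanish, with their first derivatives, when $u_1=\dots=u_r=0$. The shooting equations impose these equalities on the support of $\theta$. So, near the extremal, the shooting mapping coincides with that of the strongly convex linear quadratic problem obtained for $\theta\equiv0$. The junctions are nontangential, and Theorem 4 of Bonnans and Hermant (2009b), applied to the latter problem, shows that the Jacobian is invertible. Newton's method thus converges locally and quadratically to a Pontryagin extremal that is not a weak local solution.

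**Remark 3 (one singular time is enough).** Take case D with $r=q_1=1$. Replace $bu_1^4$ by $u_1^8$, and let $\theta$ equal one only at $t_0=5/2$. Lemma 5 holds with the same proof, and now $\Sigma=\{t_0\}$. Write $\psi_h(t):=\psi(t_0+(t-t_0)/h)$, and set

$$x_1:=\bar x_1+\varepsilon\omega^{-1}\psi_h(1+\sin\omega t),\qquad h=\varepsilon^3,\qquad u_0:=2V/5.$$

As $\omega\to\infty$, the multiplier term tends to zero, while $\|v_1\|_\infty\le C\varepsilon$ and $V\ge c\varepsilon^5$. The terms $\int(1-\theta)v_1^2$ and $\int v_1^8$ are $O(\varepsilon^{11})$, and (27) gives a gain of at least $c\varepsilon^{10}$. So weak local optimality can fail although $H_{uu}$ is positive definite at all times but one.

**Remark 4 (the positive density is needed).** In (A3) it is not enough that the support of $d\eta_i$ contain $B_i$. Take $r=1$, any order $q\ge1$, and $\Psi=-(x_1^{(q-1)})^2$. Replace the term $x_1$ in $\ell$ by $\lambda x_1$, where $\lambda$ is smooth, equals one outside $(2,3)$, and is positive except for a zero of infinite order at $t_0$. The extremal is convex and satisfies (A1), (A2) and (A4), and the support of its multiplier is $B_1$. For $x_1:=\bar x_1+h^{q+L}\psi_h$ with $L>1$,

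$$J(u)-J(\bar u)=-c\,h^{2L+3}+O(h^{4L+1})<0$$

for small $h$, while $\|v\|_{W^{s,\infty}}=O(h^{L-s})$. Since $L$ is arbitrary, this extremal is not an $s$-local solution for any $s$.
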